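# Reaching Pareto Optimality by Conditional Joint Action Learning Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Two conditional joint action learners (CJAL) explore at random for $N$ rounds and then play greedily. For the Prisoner's Dilemma, Banerjee and Sen found a payoff inequality, $R+S>2P$, under which they end up cooperating. We ask what replaces this test when the players have more than two actions, and prove that nothing can. Any Prisoner's Dilemma with rational payoffs can be padded with a fixed number of extra actions so that the learners simulate a given counter machine. The padded game is symmetric, iterated strict dominance leaves only mutual defection, and mutual cooperation maximizes welfare. With probability tending to one as $N$ grows, the learners cooperate forever if the machine halts and defect forever if it does not. The outcome is settled by round $2N$, but no computable bound says how large $N$ must be.

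**Keywords:** Multiagent Learning, Prisoner's Dilemma, Undecidability.

## Introduction

Simple learning rules can cooperate where equilibrium theory says they should not. Banerjee and Sen (2005) introduced the conditional joint action learner, which values an action by the opponent's past behavior conditional on that action. They argued that after a long random exploration phase, two greedy CJALs reach the Pareto optimal outcome of the Prisoner's Dilemma if $R+S>2P$. Related effects have since been analyzed for upper confidence bound learners (Hansen, Misra, & Pai 2021), for Q-learners (Banchio & Mantegazza 2022) and for several families of bandit algorithms (Douglas, Provost, & Sundararajan 2024).

Banerjee and Sen proposed finding the corresponding conditions for general-sum games. We ask whether such conditions exist. They do not, even for two players in a symmetric game of fixed size whose only equilibrium is mutual defection.

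The closest earlier result is due to Andrade, Frongillo, and Piliouras (2022). They proved that continuous-time replicator dynamics, started at exactly specified points, can simulate any Turing machine, so that reachability is undecidable. In discrete time they obtained simulations of bounded length. Our learners run in discrete time, need only their own realized payoffs, and start from the random data that their own exploration produces. Moreover, our games are dominance solvable. Fictitious play and interior replicator trajectories simply converge to mutual defection in them (Milgrom & Roberts 1991; Samuelson & Zhang 1992). The undecidable event is thus the one that distinguishes CJAL: settling on a Pareto optimum that is not an equilibrium.

We borrow two classical ideas. One is to store counters as prime exponents (Minsky 1967). The other is to compute by rational multiplications and residue tests (Conway 1972).

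The next section defines the games and the learners. The following section states and proves the results. We then trace one simulated step and close with open questions.

## The Learning Problem

### Padded Dilemmas

In a symmetric game, $u(a,a')$ is the payoff for playing $a$ against $a'$. A Prisoner's Dilemma has $u(C,C)=R$, $u(C,D)=S$, $u(D,C)=T$ and $u(D,D)=P$, where $T>R>P>S$ and $2R>T+S$. All payoffs in this paper are rational.

**Definition 1:** *A padding of a Prisoner's Dilemma is a finite symmetric game such that:*

1. *its restriction to $\{C,D\}$ is that dilemma;*
2. *two rounds of deleting strictly dominated actions leave only $D$;*
3. *$(C,C)$ is the unique maximizer of the sum of the payoffs.*

### CJAL Learning

Let $n(a,a')$ count the rounds in which a player chose $a$ and the opponent chose $a'$, and let $n(a)=\sum_{a'}n(a,a')$. The player's estimate of $a$ is

$$E(a)=\sum_{a'}u(a,a')\frac{n(a,a')}{n(a)}, \tag{1}$$

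with $E(a)=0$ if $a$ is untried. This is the average payoff that $a$ has earned, so our results also apply to the greedy sample-average bandit algorithm.

For $N$ rounds the players choose uniformly and independently. After that, each plays an action with the highest estimate.

**Definition 2:** *The learners settle on $a$ if both play $a$ in every round after round $2N$. The probability of this event is $\pi_N(a)$.*

## Dynamics of CJAL Learning in Padded Dilemmas

We first describe the mechanism informally. A player whose best estimate is far above the others repeats one action for a long time. Meanwhile the opponent tries her actions until one pays. We arrange that this action hurts the first player. His advantage then drains while hers accumulates, and the roles reverse.

A number can therefore pass between the players as the length of a run, and the payoffs multiply it on the way. A large loss per round divides it, with rounding. The overshoot records the remainder, on which the learners can branch.

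Exploration noise distorts these multiplications by a relative amount of order $N^{-1/2}$, so a long computation must eventually go wrong. We make the learners detect the distortion and fall into defection before it can cause a false report of halting.

**Theorem 1:** *For every two-counter machine $\mathcal M$ there are an integer $m$ and an algorithm with the following property. Given a Prisoner's Dilemma and an integer $k\ge0$, the algorithm outputs a padding $G_k$ with $m$ actions such that, however ties are broken, as $N\to\infty$:*

- *$\pi_N(C)\to1$ if $\mathcal M$ halts from counter values $(k,0)$;*
- *$\pi_N(D)\to1$ otherwise.*

**Theorem 2:** *There is an $m$ such that the following hold for the $m$-action paddings of any fixed Prisoner's Dilemma, with ties broken in a fixed order.*

*(a) No algorithm separates the games with $\pi_N(C)\to1$ from those with $\pi_N(D)\to1$. In particular, no Boolean combination of polynomial inequalities in the payoffs, with integer coefficients, does so.*

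*(b) No computable function $F$ has the property that, whenever $\pi_N(C)\to1$ in a game $G$, we have $\pi_N(C)\ge1/2$ for all $N\ge F(G)$.*

The proof occupies the rest of this section.

### A Machine with One Register

A *multiplier machine* has finitely many states $q$, together with a halting state. Each $q$ has a multiplier $\mu_q=1+1/\nu_q$, with $\nu_q\in\{11,\dots,120\}$, and successors $\tau(q,r)$ for $r\in\{0,\dots,5\}$. A step sends $(q,x)$ to $(\tau(q,x\bmod6),\mu_qx)$. Each $q$ also lies in a *layer* in $\mathbb Z/30$, and its non-halting successors lie in the next layer.

**Lemma 1:** *From $\mathcal M$ one can construct a multiplier machine which, started at $(q_0,x_0)$ with $x_0=11\cdot2^k$, keeps $x$ an integer and halts exactly when $\mathcal M$ halts from $(k,0)$.*

**Proof:** Represent counters $(i,j)$ by $2^i3^j11^t$ with $t\ge1$. Write $\nu\Rightarrow\nu'$ for the chain of multipliers $\frac{\nu+1}{\nu},\dots,\frac{\nu'}{\nu'-1}$. It keeps $x$ an integer if $\nu$ divides $x$ at the start.

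The increments are $11\Rightarrow22$ and $11\Rightarrow33$. For a conditional decrement, run $11\Rightarrow121$ and remember the residue read at its first step. If the counter is positive, continue with $22\Rightarrow121$ or $33\Rightarrow121$. To obtain layers, add a step counter modulo 30 to the state. ∎

### The Game

Put $A=18001$ and $y_0=30x_0-7$. Let $p_r=(7-30r)\bmod180$. These six numbers are the primes $7,157,127,97,67,37$.

We use a directed graph with a terminal vertex $C$ and three other parts.

- **Start.** The edges are $s\to d^+\to e^+\to f^+\to d^+$, $\;e^+\to z_1\to f^+$ and $z_1\to z_2\to d_{q_0}$.
- **States.** For each $q$ the edges are $d_q\to e_q\to f_q\to d_q$ and $d_q\to o_q\to b_{q,r,j}$, for $r\in\{0,\dots,5\}$ and $j\in\{-1,1,5\}$. The vertex $b_{q,r,1}$ leads to $d_{\tau(q,r)}$, or to $C$ if $\tau(q,r)$ is the halting state. The *alarms* $b_{q,r,-1}$ and $b_{q,r,5}$ lead to $d^-$.
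- **Trap.** The edges are $d^-\to f^-\to d^-$.

The vertices $d_q$ and $d^\pm$ are *dividers*. Each edge into a divider has a factor $\theta$:

| Edge | $f_q\to d_q$ | $b_{q,r,1}\to d_{\tau(q,r)}$ | $z_2\to d_{q_0}$ | into $d^\pm$ |
|---|---|---|---|---|
| $\theta$ | $180\mu_q/A$ | $A/180$ | $Ay_0/180$ | $1/90$ |

The actions are the vertices, a *reply* $\bar v$ for each vertex $v$, and $\zeta,\alpha,\beta,D,\omega$. All are distinct except that $\bar C=C$. Their number $m$ depends only on $\mathcal M$. With $c_0$ a large absolute integer, set

$$h=c_0m,\quad H=1000h,\quad K=180H,\quad V=y_0K^3,\quad W=V^2,\quad \eta=W^{-3}.$$

Once every action has been tried, positive affine changes of the payoffs do not affect play. So we may assume $S=-1$ and $P=W^2$. Payoffs not involving $\omega$ equal $-1$, except as follows.

| Entry | Value |
|---|---|
| $g(v,w):=u(w,\bar v)$, for an edge $v\to w$ | $\theta K/V$ if $w$ is a divider, otherwise $1$ |
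| $\gamma(v):=u(\bar v,v)$, for $v\ne C$ | $V$ if $v$ is a divider, otherwise $1$ |
| $u(v,\bar v)$, for a divider $v$ | $-K$ |
| $u(b_{q,r,j},\bar f_q)$ | $-(p_rH+jh)$ |
| $u(e_q,\bar f_q)$, and $u(o_{q'},\bar f_q)$ for $q'$ in the layer after $q$ | $-10H$ |
| $u(f^+,\bar d^+)$ and $u(e^+,\bar f^+)$ | $-5H$ |
| $u(o_{q_0},\bar d^+)$ | $-6H$ |
| $u(\alpha,\zeta)$ | $3K$ |
| all other $u(\alpha,\cdot)$, and all $u(\zeta,\cdot)$ | $-K$ |
| $u(z_i,\zeta)$ and $u(z_i,\alpha)$ | $1/40$ |
| $u(s,\beta)$ | $1$ |
| $u(C,C)$; $u(D,C)$; all other $u(D,\cdot)$ | $R$; $T$; $P$ |

Two amendments will let the learners detect distortion.

- For $q$ in an even layer, $\gamma(o_q)=W$ and $g(o_q,b_{q,r,j})=1/W$.
- For $q$ in an odd layer, $g(d_q,o_q)=W$ and $\gamma(o_q)=1/W$.

Next, for $a\ne\omega$, choose $u(a,\omega)$ so that the mean of $u(a,\cdot)$ is as follows.

| $\zeta$ | $\alpha$ | $\beta$ | $z_1,z_2,\bar s$ | $D$ | others |
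|---|---|---|---|---|---|
| $20Km\eta$ | $(10K+10)m\eta$ | $10m\eta$ | $0$ | $-\eta$ | $\eta$ |

This gives $u(a,\omega)\le1+mK<W$. Finally, let $u(\omega,\cdot)$ be a constant below every other entry. Then $\omega$ is never greedy once all actions have been tried.

The action $\omega$ is strictly dominated, and after its removal $D$ strictly dominates everything else. Every outcome involving an added action has payoff sum at most $P+W<2R$. Hence this game $G_k$ is a padding.

### Scores, Leads and Searches

Below, $O(\cdot)$ hides only absolute constants, and $c_0$ is large compared with them. The symbol $o(\cdot)$ refers to $N\to\infty$ with the game fixed. We always take $N$ large. A *cost* is the negative of a payoff.

Put $n=N/m$ and call $nE(a)$ the *score* of $a$. A player's *waterline* is the least value that her top score has taken since exploration ended. Her *level* $\lambda$ is the waterline divided by $n$. The *depth* of an action is the waterline minus its score. An action is *afloat* if its depth is at most 2.

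Only the played action changes its score, so at most one action is above the waterline. If $a$ is above it, the player must play $a$ and is said to have the *lead*

$$\Lambda=n(a)\,(E(a)-\lambda).$$

While the lead is positive, the level stays fixed and a payoff $u$ changes $\Lambda$ by exactly $u-\lambda$.

The course of play established below lasts $O(V\eta N)<N$ rounds after exploration. Until a player takes up $C$ or $D$ for good, it keeps all her estimates except that of $\omega$ within $O(Km\eta)$ of zero. We use these bounds inductively, round by round. They give $|\lambda|\le W^{-2}$ and $n(a)/n=1+O(mV\eta)$. Hence, by (1), a payoff $u$ changes the score of the played action by

$$u\pm W^{-2}(1+|u|). \tag{2}$$

After paying a cost $c\le K$, an action therefore has depth at most $c+1$. Depths of unplayed actions never increase. In particular, an afloat action stays afloat as long as its payoffs are at least $-1$.

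A player without a lead is *searching*. Her *targets* are the actions with positive payoff against the opponent's current action.

**Lemma 2:** *Suppose a searching player faces a fixed action and her shallowest target has depth $\delta$. Within $O(m(\delta+1))$ rounds her waterline falls by $\delta$, and she plays a shallowest target and gains a lead.*

*If $\delta\le2K$, a non-target with depth $\delta_0$ and cost $c$ that is played $i$ times ends at depth $\delta_0+ic-\delta\pm1$. This depth is nonnegative, and is at most $c+1$ if $i\ge1$.*

**Proof:** No target moves until the waterline reaches it. Non-targets have costs in $[1,K]$, and (2) describes each of their plays. Every positive payoff against an action other than $\omega$ is at least $1/W>\lambda$. ∎

### Passing a Number Between the Players

The players will take different roles. Row (he, with level $\lambda_1$) builds leads on vertices. Column (she, with level $\lambda_2$) builds leads on replies. Lemma 4 will establish the following condition, which then persists.

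> (∗) All of Column's replies are afloat, and so is Row's $C$. All of Row's vertices, except possibly one $z_i$, have depth at most $K+1$.

Let $c(w)=K$ for a divider and $c(w)=1$ otherwise. Suppose Row takes up a target $w$ against a reply $\bar v$ on which Column has a lead. The *turn* of $w$ has four stages.

1. They play $(w,\bar v)$ until Column's lead expires.
2. Column searches and finds $\bar w$.
3. They play $(w,\bar w)$ until Row's lead expires.
4. Row searches and finds a shallowest out-neighbor of $w$.

The *count* of a divider's turn is the number of plays of $(w,\bar w)$ in stages 3 and 4.

**Lemma 3:** *Assume (∗), and suppose a divider has a turn with count $J\ge1$. Turns then follow one another along edges until $(C,C)$ is reached or someone plays $D$.*

*If the next divider is entered by an edge with factor $\theta$, its stage 3 lasts $\lceil\xi\rceil$ rounds and leaves it at depth $K(\lceil\xi\rceil-\xi)+O(1)$, where*

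$$\xi=\rho\,\theta J+O(m/K),\qquad \rho=\prod_{v\to w}\frac{(1-\lambda_2/\gamma(v))\,(1-\lambda_1/g(v,w))}{(1+\lambda_2)\,(1+\lambda_1/c(w))}. \tag{3}$$

*The product is over the at most four edges between the two dividers, each taken with the levels at that time. In particular, $\rho=1+O(1/W)$.*

**Proof:** Let Column's lead be $L$ at the start of the turn of $w$, and write $g=g(v,w)$.

Stage 1 gives Row the lead $(g-\lambda_1)(L/(1+\lambda_2)+O(1))$.

In stage 2, Column's targets are $\bar w$ and $D$, and $\bar w$ is afloat. So the stage takes $O(m)$ rounds. If $w$ is a divider, Row's payoffs in these rounds lie in $[-1,1]$, and his lead changes by $O(m)$. Otherwise it changes by $O(mK+mg)$.

If $\Lambda$ is the resulting lead, stage 3 lasts $\lceil\Lambda/(c(w)+\lambda_1)\rceil$ rounds. Each adds $\gamma(w)-\lambda_2$ to Column's lead.

Stage 4 takes $O(mK)$ rounds by (∗). Column receives $-1$ in each, except when Row replays $w$. A non-divider is replayed $O(K)$ times. A divider is replayed at most twice, and these plays are included in its count.

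Along the path, the ratios $\gamma(v)g(v,w)/c(w)$ multiply to $\theta$. Each factor $W$ is cancelled by the factor $1/W$ that follows it. Column's lead on the last edge is therefore about $VJ$, with additive error $O(mK)$. That error is then multiplied by $\theta K/V\le101/K^2$. Setting $\xi=\Lambda/(K+\lambda_1)$ at the divider gives (3).

The overshoot in stage 3 gives the stated depth, since the afloat action $C$ keeps the waterline from dropping by more than 2.

Finally, no lead expires during the other player's search. A lead on a divider is at least $K/200$ and loses $O(m)$. Any other lead is at least $V/2$ and loses $O(mK)$. ∎

The proof also shows that a turn lowers Row's waterline by $O(K)$ and Column's by $O(1)$. The path between the dividers takes $O(VJ)$ rounds, or $O(WVJ)$ if it contains some $o_q$.

### Leaving the Exploration Phase

**Lemma 4:** *With probability $1-o(1)$, within $O(\eta N)$ rounds after exploration the players take the two roles, (∗) holds, and $d^+$ has a turn with count $1\le J=O(\eta N/V)$. Up to that turn, Row's waterline has fallen only $O(K)$ below the higher initial score of $z_1,z_2$. When it begins, all his vertices except the lower $z_i$ are afloat.*

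**Proof:** For each player, evaluate

$$t=\frac{n(\zeta)(E(\zeta)-E(\alpha))}{K+E(\alpha)}$$

at the end of exploration. With probability $1-o(1)$, the following hold at that time.

- Every $n(a)$ is within $N^{0.55}$ of $n$, and every estimate is within $N^{-0.45}$ of its row mean.
- For both players, $|E(z_1)|$, $|E(z_2)|$ and $|E(z_1)-E(z_2)|$ exceed $N^{-0.55}$.
- The two values of $t$ differ by at least 2.

The first two statements follow from the central limit theorem, since the rescaled estimates of $z_1,z_2$ have independent nondegenerate normal limits.

For the third, the difference is $N$ times a smooth function of the outcome frequencies that vanishes at the uniform distribution. Its derivative there is nonzero: replacing a play of $(C,C)$ by $(\zeta,C)$ lowers one value of $t$ by 1 and leaves the other unchanged. So the difference divided by $\sqrt N$ has a nondegenerate normal limit.

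Everything from here on is deterministic on this event.

*Breaking the symmetry.* Both players begin with $\zeta$, whose estimate reaches that of $\alpha$ after $t$ rounds. Call the player with the smaller $t$ Column. She plays $\alpha$ against $\zeta$ and gains a lead of about $3K$.

Row now plays $\zeta$ and $\alpha$ at cost $K$ each, with at most two plays of $\alpha$ between plays of $\zeta$. So Column keeps her lead. When Row's waterline reaches $\beta$, he has played each about $10\eta N$ times, and her lead is about $20K\eta N$.

In fewer than $12\eta N$ further rounds, he descends to the higher $z_i$. Her lead survives and stays below $21K\eta N$. All his vertices except the lower $z_i$ are now afloat.

*Moving Row to $s$.* Row holds $z_i$ while Column loses her lead and descends to $\beta$. This takes at most $42\eta N$ rounds, so his lead stays below $1.1\eta N$.

Next comes a period of between $9\eta N$ and $11\eta N$ rounds in which she plays only $\zeta,\alpha,\beta$. It ends when her waterline reaches the actions of mean $\eta$.

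During this period each player has an afloat action of cost 1. So each waterline falls by less than $K/2$ in any $K/3$ rounds, and each player uses $\zeta$ at most once in such a window. If Column starts the window without a lead, she uses $\alpha$ at most five times, since it earns $3K$ at most once. She therefore plays $\beta$ in all but six rounds of the window.

Consequently Row's lead expires within $2\eta N$ rounds. The next $K/3$ rounds contain at least $K/25$ consecutive plays of $\beta$. Any lead that Row has meanwhile acquired on $\alpha$ or a $z_i$ expires within $O(1)$ rounds of this run. By Lemma 2, he finds the afloat target $s$ in $O(m)$ more rounds, and he ends the run with a lead of at least $K/30$.

From then on he keeps $s$, and his lead grows at an average rate above $0.9$. It exceeds $6\eta N$ at the end of the period.

*Moving Column to $\bar s$.* She descends to $\bar s$ in at most $2\eta N$ further rounds, which Row's lead survives. This leaves all her replies afloat, so (∗) holds.

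The players are now in stage 3 of a turn of $s$, lasting between $\eta N$ and $O(\eta N)$ rounds. The calculation in Lemma 3, with this duration in place of $VJ$, gives the stated turn of $d^+$. ∎

The count is now large and unknown. The random gap between $z_1$ and $z_2$ provides the time needed to erase it.

**Lemma 5:** *After $O(\eta N)$ further rounds, $d^+$ has a turn with count 1, followed by turns of $e^+,z_1,z_2,d_{q_0}$. When the last of these begins, $o_{q_0}$ has depth in $[H/2,5H]$, all other state vertices are afloat, and the levels $\ell=(\ell_1,\ell_2)$ satisfy*

$$N^{-0.6}\le\|\ell\|:=\max(|\ell_1|,|\ell_2|)\le N^{-0.4}. \tag{4}$$

**Proof:** Call a passage from $d^+$ back to $d^+$ a lap. Leaving the start graph requires both $z_i$. The lower one has depth at least $N^{0.45}/m-O(K)$, so at least $N^{0.4}$ laps occur first.

By Lemma 3, successive counts satisfy $J'\le J/80+3$. After $O(\log N)$ laps, taking $O(\eta N)$ rounds, we have $J\le4$ and hence $0<\xi\le1/20$. The divider is then left deeper than $e^+$, whose depth is at most $5H+1$, so it is not replayed. Thus the count becomes 1. In all later laps, stage 3 leaves $d^+$ at depth $178H+O(m)$.

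Consider such a lap. In the search for $e^+$, the vertex $f^+$ starts afloat and is played at most twice, at cost $5H$. By the turn of $f^+$, the waterline has therefore fallen by $0$, $5H$ or $10H$, up to $O(1)$. The search for $d^+$ then lowers it by $178H$, $173H$ or $168H$, up to $O(m)$. In every case, Lemma 2 leaves $e^+$ at depth $2H+O(m)$ and $o_{q_0}$ afloat.

In each subsequent lap, the search for $e^+$ plays $f^+$ and $o_{q_0}$ exactly once. It leaves them at depths $3H+O(m)$ and $4H+O(m)$. So once both $z_i$ are afloat, they are preferred to $f^+$ and Row leaves. This happens within $N^{0.55}$ laps.

On the last lap, $z_1$ and $z_2$ are reached no later than $f^+$ would be. This gives the stated depth of $o_{q_0}$. The other state vertices have never paid more than 1.

Row's level is now within $O(K/n)$ of the initial estimate of the lower $z_i$. Column's level is within $O(N^{0.55}/n)$ of the initial estimate of $\bar s$. This proves (4). ∎

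### Simulating the Machine

Encode the register $x$ by $y=30x-7$. Say that a turn of $d_q$ *starts the step $(q,x)$ with error $\Delta$* if

$$\xi=Ay/180-\Delta/K$$

and the following hold when the turn begins.

- The vertex $o_q$ has depth in $[H/2,5H]$.
- All vertices of this layer and the next are afloat, except possibly the $o$-vertices of this layer.

**Lemma 6:** *Suppose $(q,x)$ occurs in the machine's run and its step starts with error $|\Delta|\le3h$. Suppose also that $|\lambda_1|y,|\lambda_2|y\le2/W$ during the step. Put $r=x\bmod6$. Then the turns are*

$$d_q,\ e_q,\ f_q,\ d_q,\ o_q,\ b_{q,r,j}$$

*for some $j$, and the second turn of $d_q$ has count $30\mu_qx-7$. We have $j=1$ if $|\Delta|\le h/2$, and $j\ne1$ if $|\Delta|\ge3h/2$.*

**Proof:** Since $A\equiv1\pmod{180}$, we have $-Ay\equiv p_r\pmod{180}$. So the first stage 3 lasts $J=(Ay+p_r)/180$ rounds and leaves $d_q$ at depth $p_rH+\Delta+O(1)$. The afloat target $e_q$ is preferred to $o_q$, and $d_q$ is not replayed.

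The turns of $e_q$ and $f_q$ follow. The search for $d_q$ then lowers the waterline by $p_rH+\Delta+O(1)$. Lemma 2 gives the resulting depths.

- The vertex $o_q$ is afloat, since $p_r\ge7$.
- The vertex $e_q$ and the $o$-vertices of the next layer have depth $3H\pm4h$, since $p_r\equiv7\pmod{10}$.
- A vertex $b_{q,r',j}$ with $r'\ne r$ is played $i\le23$ times. As $p_r$ is prime, $ip_{r'}\ne p_r$. So its depth is at least $H-115h-4h>H/2$.
- The vertex $b_{q,r,j}$ has depth $jh-\Delta+O(1)$ if $jh-\Delta\ge h/2$. If $jh-\Delta\le-h/2$, it is played twice and has depth above $6H$.

In particular, $b_{q,r,5}$ has depth below $9h$. Hence the shallowest $b$-vertex of $q$ has the correct residue $r$, and its index $j$ is as claimed.

For the second turn of $d_q$,

$$\theta J=(30\mu_qx-7)-\Big(\frac7{\nu_q}-\frac{\mu_qp_r}{A}\Big). \tag{5}$$

The last bracket lies in $[0.048,0.64]$. On this path $\rho=1+O(V\max_i|\lambda_i|)$, so (3) gives $\xi=\theta J+O(1/V)+O(m/K)$. Thus $\lceil\xi\rceil=30\mu_qx-7$, and $d_q$ is left at depth above $0.04K$.

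This time $o_q$ is preferred to $e_q$, and again $d_q$ is not replayed. The waterline falls by only $O(1)$ before the search among the $b$-vertices, so that search selects a vertex as claimed. ∎

The depth conditions carry over from step to step. The search among the $b$-vertices lowers the waterline by at most $10h$, so the next layer's $o$-vertices have depth in $[H/2,5H]$. Each step lowers the waterline by more than $6.9H$. After a step in a given layer, that layer's vertices pay at most 1 per play throughout the next 28 steps. Since $28\cdot6.9H>K+1$, they are afloat again when needed. Lemma 5 supplies the conditions initially.

### Proof of Theorems 1 and 2

Let $(q_i,x_i)$ be the machine's run, let $y_i=30x_i-7$, and let $\Delta_i$ be the error of step $i$ if that step is reached.

While $y_i\le N^{0.7}$, only $O(\log N)$ steps have occurred, because every multiplier is at least $121/120$. The levels are then $\ell+o(N^{-0.9})$, and replacing them by $\ell$ changes (3) by $o(1)$. Hence $\Delta_0=O(m)$, and for $i\ge1$,

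$$\Delta_i=\sigma_iy_i+O(m),\qquad \sigma_i=\frac{AK}{180}(1-\rho_i). \tag{6}$$

Here $\rho_i$ is the product in (3), evaluated at $\ell$, for the path through $o_{q_{i-1}}$. It depends only on the parity of $i$, and $\sigma_i=o(1)$.

By the two payoff amendments, $1-\rho_i$ equals $W\ell_1+O(V\|\ell\|)$ for one parity and $W\ell_2+O(V\|\ell\|)$ for the other. Therefore

$$\max(|\sigma_i|,|\sigma_{i+1}|)\ge KW\|\ell\|. \tag{7}$$

We claim that every step reached without an alarm is the correct step of the machine and satisfies

$$|\Delta_i|\le3h,\qquad \|\ell\|\,y_i\le1/W. \tag{8}$$

For $i\le2$ this holds because $y_i$ does not depend on $N$. Let $i\ge3$ and assume the claim for earlier steps. Lemma 6 applies to them, so step $i$ has the correct state and register.

Steps $i-2$ and $i-1$ raised no alarm, so $|\sigma_{i-2}|y_{i-2}$ and $|\sigma_{i-1}|y_{i-1}$ are at most $2h$. Since $y_i\le\frac54y_{i-2}$, we get

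$$\max(|\sigma_i|,|\sigma_{i+1}|)\,y_i\le2.5h.$$

Now (6) and (7) give (8). By (4), we also have $y_i\le N^{0.6}$, so the induction stays within the range where (6) is valid. All the steps together take $o(N)$ rounds.

*If the machine halts,* its run is finite and independent of $N$. So (6) gives $|\Delta_i|\le h/2$ at every step, no alarm occurs, and $C$ has a turn. In its stage 3 both players receive $R$, which exceeds their levels. Their leads only grow, and they settle on $C$.

*If the machine does not halt,* then $y_i\to\infty$, so (8) forces an alarm and play enters the trap. As in Lemma 5, the count contracts to 1. Each lap then takes $O(V)$ rounds and lowers Row's waterline by more than $170H$. Since $D$ has score $-\eta n+o(N)$, someone plays $D$ within $O(V\eta N)$ rounds.

That player receives at least $P$ in every later round and never leaves $D$. The other player's only target is now $D$. That player's lead is $o(N)$, so by Lemma 2 the target is reached in $O(\eta N)$ more rounds. They settle on $D$. This proves Theorem 1.

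For Theorem 2, take a two-counter machine for which halting from $(k,0)$ is undecidable (Minsky 1967). Part (a) follows at once.

For (b), call play *locked* if, after round $2N$, both players rank $D$ strictly first and all their other estimates are below $P$. Locked players defect forever. The probability of being locked is computable from $G_k$ and $N$, and the proof above shows that it tends to one when the machine does not halt.

If $F$ existed, the machine would fail to halt exactly when this probability exceeded $1/2$ for some $N\ge F(G_k)$. Both halting and non-halting would then be recursively enumerable, a contradiction. ∎

## A Worked Example

The constants are too large for simulation, so we trace one error-free step by hand. Take $x=22$ and $\mu_q=12/11$. Then $y=653$, $r=4$ and $p_r=67$.

The first turn of $d_q$ has count $(18001\cdot653+67)/180=65304$ and leaves $d_q$ at depth $67H$. When Row has descended to it again, the $b$-vertices for the primes $7,37,97,127,157$ lie at depths of about $3H,7H,30H,60H,90H$. The three for the prime 67 lie at about $67H$, $h$ and $5h$. So $b_{q,4,1}$ is the shallowest.

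The second turn of $d_q$ has $\xi\approx712.37$. Its count is $713=30\cdot24-7$, which encodes the new register value 24.

## Conclusion and Future Work

The inequality $R+S>2P$ has no computable counterpart for larger games. This remains true when there are two identical learners, the number of actions is fixed, and iterated dominance removes every added action. The usual assumption that exploration is sufficiently long cannot be made effective either.

Our games are large and not generic, since three row means are tuned to equal zero. We do not know the least number of actions for which the problem is undecidable, or whether the outcome can be computed for almost every payoff matrix. The proof also relies on purely greedy play after round $N$, so the case of continuing $\epsilon$-greedy exploration is not covered.
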